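\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tc}{t_{\mathrm{com}}}
\newcommand{\tout}{t_{\mathrm{out}}}

\begin{document}
\title{On the Sharp Convergence Rate of Gossip Learning in Mobile Networks with Inaccessible Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

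\begin{abstract}
Gossip learning (GL) is intended for networks such as drone swarms, whose nodes move, drift out of range and lose their links. At bounded density such a network is typically disconnected, and its topology has a long memory. Existing convergence theory leaves the consensus rate of the network as an unknown parameter. We determine this rate up to constant factors for nodes that perform random walks in a two- or three-dimensional field and suffer outages of exponential duration. The result holds for all link rates, mobility rates and outage durations, and it has three phases separated by two percolation thresholds. When the accessible nodes percolate, the delays caused by outages and slow motion are \emph{added} to the diffusion time of the field. In the other two phases they \emph{multiply} it. We then prove upper and lower bounds on the error of GL for strongly convex objectives that match in the network size, the three rates, the data heterogeneity and the gradient noise. The main tool is a general theorem, valid for arbitrary Markov dynamics of the nodes, that bounds the consensus time by a property of a single snapshot and two time constants of a single node.
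\end{abstract}

\section{Introduction}
A swarm of unmanned aerial vehicles that surveys a field far from any base station cannot rely on a central server to train a model. Gossip learning (GL) \cite{ormandi} removes the server. Each node trains on its own data and averages its model with whichever nodes it can currently reach.

A node can become unreachable in two ways: it can move out of range, or its radio link can fail for a while. Liu, Cui, Hu, Xu and Liu \cite{liu} asked how the number of inaccessible nodes, the duration of inaccessibility and non-i.i.d.\ data affect the convergence of GL. They modeled outages by exponential durations, gave an upper bound on the error, and simulated a moving swarm. Their bound does not involve the geometry or the motion of the network, and it has no matching lower bound.

General theories of decentralized optimization do not settle the question either. They assume that gossip contracts disagreement at some rate and express their results through that rate \cite{koloskova}. For a sparse mobile network, finding the rate is the main difficulty. A positive fraction of the nodes is isolated at a typical moment, and the configuration forgets its past only after the nodes have crossed the whole field.

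This paper finds the rate. Consider $n\approx\rho\ell^d$ nodes in a field of $\ell^d$ cells, where $d\in\{2,3\}$. A node moves to each adjacent cell at rate $v$. It is inaccessible a fraction $p$ of the time, in outages of mean length $1/\lambda$. Accessible nodes in equal or adjacent cells average their models at rate $h$. With $\rho_c$ the percolation threshold, put
\begin{equation}\label{eq:D}
D=\begin{cases}
v+h & \text{if } \rho(1-p)>\rho_c,\\
v+\min(h,\lambda) & \text{if } \rho(1-p)<\rho_c<\rho,\\
v & \text{if } \rho<\rho_c,
\end{cases}
\qquad
H=\frac1h+\frac1\lambda+\frac1v,
\qquad
R_\ell=\begin{cases}\ln\ell & \text{if } d=2,\\ 1& \text{if } d=3.\end{cases}
\end{equation}
We make three contributions.
\begin{itemize}
\item For independent nodes with arbitrary finite-state Markov dynamics, we bound the consensus time by a sum of three terms: a routing constant of one snapshot, an outage time, and the commute time of one node \emph{divided by $n$} (Theorem~\ref{thm:general}).
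\item For the swarm, we show that the consensus time has order $\ell^2/D+1/h+1/\lambda+R_\ell/v$, uniformly in $h$, $\lambda$ and $v$ (Theorem~\ref{thm:phase}).
\item We determine the error that the network adds to GL (Theorem~\ref{thm:gl}). In the plane, with learning rate $\eta$ and heterogeneity $\zeta$, the part due to non-i.i.d.\ data has order $\eta^2\zeta^2(n/D^2+H^2)$. No logarithmic factor separates the upper and lower bounds.
\end{itemize}
Table~\ref{tab} collects the notation.

\begin{table}[ht]
\caption{Main symbols.}\label{tab}
\centering
\begin{tabular}{cl}
\hline
Symbol & Meaning\\
\hline
$n,\ \ell,\ \rho$ & Number of nodes, side of the field, nodes per cell.\\
$p,\ 1/\lambda$ & Fraction of time inaccessible, mean duration of an outage.\\
$h,\ v$ & Exchange rate of a link, jump rate of a node to each adjacent cell.\\
$|\cdot|,\ \|\cdot\|_F$ & Euclidean norm, Frobenius norm.\\
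$\|x\|^2$ & $\frac1n\sum_i|x_i|^2$, for a family $x=(x_1,\dots,x_n)$ of vectors.\\
$J,\ \Pi$ & The projections $\frac1n\mathbf 1\mathbf 1^\top$ and $I-J$.\\
$\Phi_{s,t}$ & Product of all gossip steps between times $s$ and $t$.\\
$\Psi,\ \tau$ & Mean-square decay of disagreement, consensus time.\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
Boyd et al.\ \cite{boyd} characterized randomized gossip with independent exchanges on a fixed graph. Koloskova et al.\ \cite{koloskova} analyzed decentralized SGD on changing topologies under a contraction assumption over time windows, and recent analyses of gradient tracking also start from a window contraction \cite{alghunaim}. Sarwate and Dimakis \cite{sarwate} showed that mobility can accelerate gossip. Their analysis draws the positions afresh at each step, which reduces the problem to one expected matrix. Sparse networks of moving nodes have been studied mainly through the spread of a single rumor and the time to reach the giant component \cite{kesten,sinclair,psss,pettarin,gracar}. A rumor can be copied and needs only one route, so these results do not determine the time needed for averaging.

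The closest precedent is random walk on dynamical percolation, where the nodes are fixed and each edge of a torus refreshes independently at rate $\lambda\le1$. Peres, Stauffer and Steif \cite{pss15} proved that the subcritical mixing time has order $\ell^2/\lambda$, and predicted $\ell^2+1/\lambda$ in the supercritical phase. Peres, Sousi and Steif \cite{pss20} proved this up to polylogarithmic factors when the giant component has density above $1/2$. Hermon and Sousi \cite{hermon} gave multiplicative bounds on general graphs. The contrast between additive and multiplicative costs comes from these works. Their environment has relaxation time $1/\lambda$ at every size. With moving nodes the relaxation time is at least of order $\ell^2/v$, and we must show that consensus can be reached long before the environment relaxes.

Our key step, Lemma~\ref{lem:fresh}, is a Dirichlet-form counterpart of the couplings in \cite{sinclair,psss}, which find a fresh, slightly sparser sample inside a set of nodes that have moved for a while. The principle that a small Dirichlet form forces local equilibrium goes back to \cite{gpv}. We also use the second-moment duality of the averaging process \cite{aldous}, canonical paths \cite{ds91}, the passage from local Poincar\'e inequalities to Nash inequalities \cite{dsc96}, and cluster and displacement estimates in the spirit of \cite{hermon,pss15}.

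\section{Problem Setup and Assumptions}
\subsection{Gossip Learning}
The nodes wish to minimize $F(w)=\frac1n\sum_{i=1}^nF_i(w)$, where $F_i$ is the loss on the data of node $i$. They communicate over a network of the following kind.

\begin{definition}[Markov network]\label{def:net}
The node states $X_1(t),\dots,X_n(t)$ are independent stationary copies of an irreducible continuous-time Markov chain on a finite set $\cS$, with generator $Q$ and stationary law $\pi$. A graph $\cG$ is given on a set $\cA\subseteq\cS$ of accessible states. Two nodes are linked when their states lie in $\cA$ and are equal or adjacent in $\cG$. Each link fires at rate $h$, and its two nodes then replace their models by their average.
\end{definition}

An exchange on the link $ij$ applies the orthogonal projection $W_{ij}=I-\frac12(e_i-e_j)(e_i-e_j)^\top$. Let $\Phi_{s,t}$ be the product of the exchanges in $(s,t]$, with later factors on the left. It is doubly stochastic. All nodes start from the same model $w^0$. Every node, accessible or not, takes one SGD step per unit of time:
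\begin{equation}\label{eq:gl}
w_i^{t+1}=\sum_j\Phi_{t,t+1}(i,j)\Big(w_j^t-\eta\big(\nabla F_j(w_j^t)+\xi_j^t\big)\Big).
\end{equation}
Here $\xi^t_j$ is the gradient noise. This is the iteration of \cite{liu}, observed after the gossip step, with the gossip matrix produced by pairwise exchanges.

\begin{definition}[Swarm]\label{def:swarm}
Fix $d\in\{2,3\}$, $\rho>0$ and $p\in(0,1)$. The field is the grid $V=\{1,\dots,\ell\}^d$, and $n=\lfloor\rho\ell^d\rfloor$. The state of node $i$ consists of a cell $Z_i\in V$ and an accessibility flag, which evolve independently. The node jumps to each adjacent cell at rate $v$. It becomes inaccessible at rate $\lambda p/(1-p)$ and recovers at rate $\lambda$. The accessible states are identified with the cells, and $\cG$ is the nearest-neighbor grid.
\end{definition}

We study two questions. \textbf{(1) How fast does gossip remove disagreement in such a network? (2) How much error do inaccessibility and mobility add to learning?}

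\subsection{Assumptions and Notation}
\begin{assumption}\label{as:f}
Each $F_i$ is a deterministic, $L$-smooth and $\mu$-strongly convex function.
\end{assumption}
\begin{assumption}\label{as:noise}
Given the whole network process and the noise of earlier rounds, $\xi_1^t,\dots,\xi_n^t$ are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assumption}
Let $w^*$ minimize $F$. Put $\kappa=L/\mu$, and measure non-i.i.d.-ness by $\zeta^2=\frac1n\sum_i|\nabla F_i(w^*)|^2$.

Let $p_c$ be the site percolation threshold of $\mathbb Z^d$ and $\rho_c=-\ln(1-p_c)$. Numerically, $\rho_c\approx0.90$ for $d=2$ and $\rho_c\approx0.37$ for $d=3$. For the swarm we always assume that neither $\rho$ nor $\rho(1-p)$ equals $\rho_c$, and that $\ell\ge\ell_0$. The number $\ell_0$, the positive constants $c,C$ and the constants in $\asymp$ depend only on $d,\rho,p$. Distances between cells are taken in the maximum norm.

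The Dirichlet form of one node is
\[
\cD(g)=\tfrac12\sum_{x\ne y}\pi(x)Q(x,y)\big(g(x)-g(y)\big)^2 .
\]
For $\varphi:\cS^m\to\R$, let $\cD_m(\varphi)$ be the sum, over the $m$ coordinates, of the expected value of $\cD$ applied in that coordinate. Expectations of functions of states refer to the product of $\pi$ unless another law is indicated. For $f:\cS^n\to\R^n$ define
\begin{equation}\label{eq:form}
\cE(f)=\sum_{i}\cD_n(f_i)+\frac h2\,\E\sum_{\text{links }ij}(f_i-f_j)^2,
\qquad
\gamma=\min\Big\{\frac{\cE(f)}{\E|f|^2}:\ f\ne0,\ \sum_if_i\equiv0\Big\}.
\end{equation}
Since $\cE(\Pi f)\le\cE(f)$, every $f$ satisfies $\gamma\,\E|\Pi f|^2\le\cE(f)$.

\section{Convergence Analysis}
We first determine how fast gossip removes the divergence between local models. We then add up the divergence that local training creates.

\subsection{Weight Divergence}
The nodes are exchangeable. Hence, if $A$ is a linear combination of matrices $\Pi\Phi_{s,t}$ with deterministic coefficients, then $\E A^\top A$ commutes with all permutations and annihilates $\mathbf 1$. It is therefore a multiple of $\Pi$, and
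\begin{equation}\label{eq:exch}
\E|Ax|^2=\frac{\E\|A\|_F^2}{n-1}\,|\Pi x|^2\qquad(x\in\R^n).
\end{equation}

\begin{definition}
Let $\Psi(t)=\E\|\Pi\Phi_{0,t}\|_F^2/(n-1)$. The consensus time $\tau$ is the least number such that $\Psi(t)\le e^{-t/\tau}$ for all $t\ge0$.
\end{definition}
By \eqref{eq:exch}, gossip for time $t$ multiplies the mean-square disagreement of any fixed initial vector by exactly $\Psi(t)$.

\begin{proposition}\label{prop:gap}
Every Markov network has $\tau\le1/\gamma$. If $Q$ is reversible, then also $\tau\ge1/(2\gamma)$.
\end{proposition}
Appendix~\ref{app:gap} gives the proof.

The next definition concerns a single snapshot, described by its set $O\subseteq\cS$ of occupied states. A family of sets is \emph{increasing} if it is closed under taking supersets.

\begin{definition}\label{def:route}
A Markov network has an $(S,\theta)$-routing, where $S\ge1$ and $0<\theta<1$, if there are increasing families $\cR_{xy}$ of subsets of $\cS$, for $x,y\in\cA$, with two properties.
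\begin{enumerate}
\item[(R1)] For every $O\subseteq\cS$ and $u:O\cap\cA\to\R$,
\[
\sum_{x,y\in O\cap\cA:\ O\in\cR_{xy}}\big(u(x)-u(y)\big)^2\le Sn\sum_{\text{edges }zz'\text{ of }\cG\text{ in }O}\big(u(z)-u(z')\big)^2 .
\]
\item[(R2)] If $Y_1,Y_2,\dots$ are i.i.d.\ with law $\pi$, then $\PP\big(\{x,y,Y_1,\dots,Y_{\lfloor(1-\theta)n\rfloor}\}\in\cR_{xy}\big)\ge\theta$ for all $x,y\in\cA$.
\end{enumerate}
\end{definition}
Informally, in a slightly thinned snapshot two accessible nodes are joined with probability at least $\theta$, by routes that are not congested. The snapshot need not be connected.

\begin{theorem}\label{thm:general}
Consider a Markov network with an $(S,\theta)$-routing, $n\ge4/\theta$ and $n\max_x\pi(x)\le1/\theta$. Let $\tc,\tout\ge0$ satisfy, for all $g:\cS\to\R$,
\begin{equation}\label{eq:times}
(\max g-\min g)^2\le\tc\,\cD(g),\qquad \E g^2\le\theta^{-1}\E[g^2\mathbf 1_\cA]+\tout\,\cD(g).
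\end{equation}
Then, with $C_\theta$ depending only on $\theta$,
\[
\tau\le\frac1\gamma\le C_\theta\Big(\frac Sh+\tout+\frac{\tc}{n}\Big).
\]
\end{theorem}
Appendix~\ref{app:general} gives the proof.

\begin{remark}
For a reversible chain the best $\tc$ is the maximal commute time of one node. The constant $\tout$ measures how long a node stays inaccessible. The factor $1/n$ reflects the fact that a missing relay can be replaced by any of the $n$ nodes. Because of it, the bound can be far smaller than the relaxation time of the network. Reversibility is not assumed.
\end{remark}

For the swarm, write
\[
\tau_r=\frac{r^2}{D}+\frac1h+\frac1\lambda+\frac{R_r}{v}.
\]

\begin{theorem}\label{thm:phase}
For all $h,\lambda,v>0$, the swarm has consensus time $\tau\asymp\tau_\ell$.
\end{theorem}
Appendix~\ref{app:phase} gives the proof.

\begin{remark}
The three cases of \eqref{eq:D} correspond to three means of transport. In the first, models spread through a giant component at the speed of the links. In the second, the nodes form a giant component only if the inaccessible ones are counted, so transport through it repeatedly waits for outages to end. In the third, models must be carried by the nodes themselves.
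\end{remark}

Learning depends on the whole function $\Psi$. Applying Theorem~\ref{thm:phase} at every spatial scale gives the two integrals that matter.

\begin{proposition}\label{prop:int}
For all $h,\lambda,v>0$, the swarm satisfies
\[
\int_0^\infty\sqrt{\Psi(t)}\,dt\le C\Big(\frac{\ell^{2-d/2}}{D}+H\Big),
\qquad
\int_0^\infty\Psi(t)\,dt\le C\Big(\frac{R_\ell}{D}+H\Big).
\]
\end{proposition}
Appendix~\ref{app:int} gives the proof.

\subsection{Convergence under Mobility and Inaccessibility}
Define the cost of the network as
\begin{equation}\label{eq:cost}
\Lambda=\zeta^2\Big(\frac{\ell^{4-d}}{D^2}+H^2\Big)+\sigma^2\Big(\frac{R_\ell}{D}+H\Big).
\end{equation}

\begin{theorem}\label{thm:gl}
Run \eqref{eq:gl} on the swarm with $0<\eta\le1/(2L)$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:f} and~\ref{as:noise}, for all $h,\lambda,v>0$ and all $T$,
\[
\frac1n\sum_i\E|w_i^T-w^*|^2\le2e^{-\eta\mu T/2}|w^0-w^*|^2+\frac{4\eta\sigma^2}{\mu n}+C\kappa\eta^2\Lambda .
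\]
\item[(b)] Suppose that $\lambda\le1$ and $\eta\mu\tau\le1$. Let $F_i(w)=\frac\mu2|w|^2+\langle b_i,w\rangle$, for any $b$ with $\sum_ib_i=0$ and $\|b\|=\zeta$. Let the noise be i.i.d., centered and independent of the network, with second moment $\sigma^2$. Then
\[
\lim_{T\to\infty}\frac1n\sum_i\E|w_i^T-w^*|^2\ge\frac{\eta\sigma^2}{2\mu n}+c\,\eta^2\Lambda .
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:gl} gives the proof.

\begin{remark}
The theorem concerns the actual models of all nodes, including the inaccessible ones. The condition $\lambda\le1$ says that an outage lasts at least one round on average. The lower bound holds for every assignment of the vectors $b_i$ to the nodes.
\end{remark}

\begin{remark}
For $T$ large enough, the choice $\eta=4\ln T/(\mu T)$ bounds the error by
\[
\frac{16\sigma^2\ln T}{\mu^2nT}+\frac{C\kappa\Lambda\ln^2T}{\mu^2T^2}+\frac{2|w^0-w^*|^2}{T^2}.
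\]
The leading term is that of centralized SGD with the same learning rate. Liu et al.\ \cite{liu} inferred a permanent gap to the optimum from a non-vanishing term in their upper bound. In the present model there is no such gap, and inaccessibility enters through the second-order coefficient $\Lambda$.
\end{remark}

\subsection{Practical Implications}
We read off three consequences for a planar field.

\subsubsection{Keep the dropout rate below the threshold}
When $\rho>\rho_c$, any fixed $p<1-\rho_c/\rho$ affects only the constants. Crossing this value can change the order of the error. For example, with $h=1$ and $\lambda=v=n^{-1/2}$, the coefficient of $\eta^2\zeta^2$ jumps from order $n$ to order $n^2$.

\subsubsection{Long outages can be harmless}
Suppose that $\rho(1-p)>\rho_c$ and $v\le h$. The heterogeneity cost has order $\eta^2\zeta^2n/h^2$ as long as $1/\lambda$ and $1/v$ are $O(\sqrt n/h)$. Beyond that point it grows quadratically in these two times.

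\subsubsection{Faster links cannot repair a sparse swarm}
If $\rho(1-p)<\rho_c$, raising $h$ above $\lambda$ does not change the order of $\tau$ or of $\Lambda$. If $\rho<\rho_c$, the terms that grow with the field depend only on the speed of the nodes.

\section{Conclusion}
We determined the consensus time of a sparse mobile network with outages, and the resulting error of GL, up to constant factors (and a factor $\kappa$ in the error). The number of inaccessible nodes acts through a percolation threshold. The duration of inaccessibility is an additive cost on one side of it and can be a multiplicative cost on the other. The two critical densities, and the behavior of the constants near them, remain open. The matching bounds concern pairwise exchanges and stationary random-walk mobility. For other Markov mobility models, Theorem~\ref{thm:general} provides only an upper bound.

\appendices

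\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
Let $Q_n$ be the generator of $X=(X_1,\dots,X_n)$, and put
\[
M_t(x)=\E\big[\Phi_{0,t}^\top\Pi\Phi_{0,t}\mid X(0)=x\big].
\]
Then $M_0=\Pi$, $0\preceq M_t\preceq I$, and each column of $M_t$ sums to zero. The backward equation is
\begin{equation}\label{eq:back}
\partial_tM_t=Q_nM_t-h\sum_{\text{links }ij}(M_t-W_{ij}M_tW_{ij}).
\end{equation}
Since $W=W_{ij}$ is an orthogonal projection,
\[
\langle M,M-WMW\rangle_F=\|M\|_F^2-\|WMW\|_F^2\ge\|M\|_F^2-\|WM\|_F^2=\tfrac12\sum_k(M_{ik}-M_{jk})^2 .
\]
Stationarity gives $-\E[\varphi\,Q_n\varphi]=\cD_n(\varphi)$. Therefore
\begin{equation}\label{eq:diss}
-\frac{d}{dt}\E\|M_t\|_F^2\ge2\sum_k\cE(M_te_k)\ge2\gamma\,\E\|M_t\|_F^2 .
\end{equation}
Thus $\E\|M_t\|_F^2\le(n-1)e^{-2\gamma t}$. By Cauchy--Schwarz, $(n-1)\Psi(t)=\E\langle\Pi,M_t\rangle_F\le(n-1)e^{-\gamma t}$, so $\tau\le1/\gamma$.

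Now let $Q$ be reversible. The operator in \eqref{eq:back} is self-adjoint, which gives
\begin{equation}\label{eq:double}
(n-1)\Psi(2t)=\E\|M_t\|_F^2 .
\end{equation}
The semigroup $f\mapsto\E[\Phi_{0,t}^\top f(X(t))\mid X(0)=\cdot\,]$ has generator $-\mathcal H=Q_n-h\sum_{\text{links}}(I-W_{ij})$. The operator $\mathcal H$ is self-adjoint with quadratic form $\cE$, and
\begin{equation}\label{eq:one}
\E\big\langle f(X(t)),\Phi_{0,t}f(X(0))\big\rangle=\E\langle f,e^{-t\mathcal H}f\rangle .
\end{equation}
It preserves the condition $\sum_if_i\equiv0$, so a minimizer $f$ in \eqref{eq:form} is an eigenfunction with eigenvalue $\gamma$. For this $f$,
\[
e^{-\gamma t}\,\E|f|^2\le\max|f|^2\ \E\|\Pi\Phi_{0,t}\|_F\le\max|f|^2\sqrt n\,e^{-t/(2\tau)} .
\]
Letting $t\to\infty$ gives $\gamma\ge1/(2\tau)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
The following lemma says that a law on configurations with Dirichlet form much smaller than $m/\tc$ contains an almost complete i.i.d.\ sample. This holds even when the law is far from $\pi^{\otimes m}$ in total variation.

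\begin{lemma}\label{lem:fresh}
Let $\varphi:\cS^m\to\R$ satisfy $\E\varphi^2=1$, and let $(X_1,\dots,X_m)$ have the law $\nu=\varphi^2\pi^{\otimes m}$.
\begin{enumerate}
\item[(a)] For each state $x$, $\ \E_\nu\#\{k:X_k=x\}\le2\pi(x)\big(m+\tc\cD_m(\varphi)\big)$.
\item[(b)] There is a coupling with an i.i.d.\ sequence $Y_1,Y_2,\dots$ of law $\pi$ and a random integer $0\le U\le m$ such that
\[
\{Y_1,\dots,Y_{m-U}\}\subseteq\{X_1,\dots,X_m\},\qquad \E U\le2\sqrt{m\,\tc\,\cD_m(\varphi)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $\varphi$ by $|\varphi|$ does not increase $\cD_m$, so assume $\varphi\ge0$. Fix all coordinates except the $k$-th. Let $g_k$ be $\varphi$ as a function of that coordinate, normalized so that $\E_\pi g_k^2=1$. This is defined $\nu$-almost surely. The conditional law of $X_k$ given the other coordinates is $g_k^2\pi$. The square of the normalizing factor is the density of those other coordinates, so
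\[
\sum_k\E_\nu\cD(g_k)=\cD_m(\varphi).
\]
Put $\epsilon_k=\sqrt{\tc\cD(g_k)}$. Since $\min g_k\le1\le\max g_k$, \eqref{eq:times} gives $|g_k-1|\le\epsilon_k$ at every state. Hence
\[
(1-2\epsilon_k)_+\le g_k^2\le2+2\epsilon_k^2 .
\]
Averaging the upper bound and summing over $k$ proves (a).

For (b), let $a_k=\E_\nu[(1-2\epsilon_k)_+\mid X_1,\dots,X_{k-1}]$. By the lower bound, the conditional law of $X_k$ given $X_1,\dots,X_{k-1}$ has the form $a_k\pi+(1-a_k)\pi'_k$ for some probability law $\pi_k'$. Generate $X_1,\dots,X_m$ in order, tossing at step $k$ a new coin with success probability $a_k$. On success, let $X_k$ be the first unused term of $Y$. That term has law $\pi$ and is independent of everything revealed so far. On failure, draw $X_k$ from $\pi'_k$ using new randomness. The resulting vector has law $\nu$. If $U$ is the number of failures, the inclusion holds, and
\[
\E U\le2\sum_k\E_\nu\epsilon_k\le2\Big(m\sum_k\E_\nu\epsilon_k^2\Big)^{1/2}=2\sqrt{m\,\tc\,\cD_m(\varphi)}.\qedhere
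\]
\end{proof}

Put $q=2+32/\theta^2$, and call a state \emph{crowded} if more than $q$ nodes hold it. For $i\ne j$, let $A_{ij}$ be the event that $X_i$ and $X_j$ are accessible and not crowded, and that $\{X_1,\dots,X_n\}\in\cR_{X_iX_j}$.

\begin{lemma}\label{lem:pair}
For every $\varphi:\cS^n\to\R$ and $i\neq j$,
\[
\E\varphi^2\le C_\theta\,\E[\varphi^2\mathbf 1_{A_{ij}}]+C_\theta\big(\tout+\tc/n\big)\cD_n(\varphi).
\]
\end{lemma}
\begin{proof}
First fix $X_i=x$ and $X_j=y$ in $\cA$, and regard $\varphi$ as a function of the other $m=n-2$ coordinates. We claim that
\begin{equation}\label{eq:cond}
\E\varphi^2\le\frac2\theta\,\E[\varphi^2\mathbf 1_{A_{ij}}]+\frac{256\,\tc}{\theta^4n}\,\cD_m(\varphi).
\end{equation}
By homogeneity, assume $\E\varphi^2=1$. We may also assume $\tc\cD_m(\varphi)\le\theta^4n/256$, since otherwise the claim is immediate.

Lemma~\ref{lem:fresh}(b) gives $\E U\le\theta^2n/8$, so $\PP(U>\theta n/2)\le\theta/4$. If $U\le\theta n/2$, then $m-U\ge(1-\theta)n$, because $n\ge4/\theta$. Since $\cR_{xy}$ is increasing, (R2) shows that the occupied set lies in $\cR_{xy}$ with $\nu$-probability at least $3\theta/4$.

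By Lemma~\ref{lem:fresh}(a), the expected number of other nodes in a given state is at most $4/\theta$. So each of $x$ and $y$ is crowded with probability at most $\theta/8$. It follows that $\E[\varphi^2\mathbf 1_{A_{ij}}]=\nu(A_{ij})\ge\theta/2$, which proves \eqref{eq:cond}.

Now let all coordinates vary. Applying the second inequality of \eqref{eq:times} in coordinate $i$ and then in coordinate $j$ gives
\[
\E\varphi^2\le\theta^{-2}\,\E\big[\varphi^2\mathbf 1\{X_i,X_j\in\cA\}\big]+\theta^{-1}\tout\,\cD_n(\varphi).
\]
Bound the first term by integrating \eqref{eq:cond} over $x,y\in\cA$.
\end{proof}

We finish the proof of the theorem. In each occupied accessible state, call the node of least index the \emph{representative}. The \emph{skeleton} consists of the links between representatives, together with the links from the representative of each non-crowded state to the other nodes in that state.

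Let $\sum_if_i\equiv0$. In a given configuration, let $u(z)$ be the value of $f$ at the representative of $z$. On $A_{ij}$ write
\[
f_i-f_j=\big(f_i-u(X_i)\big)+\big(u(X_i)-u(X_j)\big)+\big(u(X_j)-f_j\big).
\]
A pair of non-crowded states comes from at most $q^2$ pairs of nodes. So (R1) gives
\[
\sum_{i\ne j}\mathbf 1_{A_{ij}}(f_i-f_j)^2\le3n(2+q^2S)\sum_{\text{skeleton}}(f_i-f_j)^2 .
\]
Apply Lemma~\ref{lem:pair} to $\varphi=f_i-f_j$ and sum over ordered pairs. Since $\sum_{i\ne j}(f_i-f_j)^2=2n|f|^2$ and $\sum_{i\ne j}\cD_n(f_i-f_j)=2n\sum_i\cD_n(f_i)$, we get
\begin{equation}\label{eq:skel}
\E|f|^2\le C_\theta S\ \E\sum_{\text{skeleton}}(f_i-f_j)^2+C_\theta\Big(\tout+\frac{\tc}n\Big)\sum_i\cD_n(f_i).
\end{equation}
Together with \eqref{eq:form} and Proposition~\ref{prop:gap}, this proves Theorem~\ref{thm:general}. \qed

\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}
The swarm is reversible, so it suffices to prove $1/\gamma\asymp\tau_\ell$. We use two classical facts about site percolation on $\mathbb Z^d$ in which each cell is open with probability $a$. Their constants depend on $a$ and $d$.
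\begin{enumerate}
\item[(P1)] Call a cube of side $s$ \emph{good} if its open cells have exactly one connected component of diameter at least $s/2$, and this \emph{main cluster} touches all faces of the cube. If $a>p_c$, a cube of side $s$ is good with probability at least $1-Ce^{-cs}$ \cite{gm,pp}.
\item[(P2)] If $a<p_c$, the cluster of a given cell reaches distance $r$ with probability at most $Ce^{-cr}$ \cite{menshikov,ab}.
\end{enumerate}

\subsection{Upper bound}
For later use, we prove the upper bound whenever $|n/\ell^d-\rho|\le\varepsilon$, where $\varepsilon>0$ is small in terms of $d,\rho,p$. In the next lemma we allow $p=0$, meaning the model without flags.

\begin{lemma}\label{lem:route}
If $\rho(1-p)>\rho_c$, the swarm has a $(C\ell^2,\theta)$-routing for every sufficiently small constant $\theta>0$.
\end{lemma}
\begin{proof}
Let $\Gamma_{xy}$ be the path from $x$ to $y$ that corrects the coordinates one after another. It has at most $d\ell$ cells, and each cell lies on at most $d\ell^{d+1}$ of these paths. Give the cell $z$ the weight
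\[
\omega_{xy}(z)=\big(1+\operatorname{dist}(z,\Gamma_{xy})\big)^{d+1}.
\]
Let $O\in\cR_{xy}$ if $O\cap\cA$ contains a connected set of total weight at most $C_1\ell$ that includes $x$ and $y$. This family is increasing. The constant $C_1$ is chosen below.

\emph{Property (R1).} If $O\in\cR_{xy}$, take a self-avoiding path $x=z_0,\dots,z_k=y$ in the connected set. By Cauchy--Schwarz,
\[
\big(u(x)-u(y)\big)^2\le C_1\ell\sum_{s=1}^k\frac{(u(z_s)-u(z_{s-1}))^2}{\omega_{xy}(z_s)} .
\]
For every cell $z$,
\[
\sum_{x,y}\frac1{\omega_{xy}(z)}\le d\ell^{d+1}\sum_{z'}\big(1+\operatorname{dist}(z,z')\big)^{-d-1}\le C\ell^{d+1}.
\]
Summing over $x,y$ gives (R1) with $Sn=C\ell^{d+2}$.

\emph{Property (R2).} Choose $\rho'<\rho$ with $\rho'(1-p)>\rho_c$, and let $\theta,\varepsilon$ satisfy $(1-\theta)(\rho-\varepsilon)>\rho'$. A Poisson variable of mean $\rho'\ell^d$ is at most $\lfloor(1-\theta)n\rfloor$ with probability tending to one. That many samples from $\pi$ occupy the accessible states independently, each with probability $a=1-e^{-\rho'(1-p)}>p_c$. It therefore suffices to bound from below the probability of $\cR_{xy}$ under site percolation with parameter $a$.

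Let $s_z$ be the least $s\in\{3,\dots,\ell+1\}$ such that every cube in $V$ that contains $z$ and has side at least $s$ is good. By (P1) and a union bound, $\PP(s_z>s)\le Ce^{-cs}$. Suppose that $V$ is good. Then $s_z\le\ell$, and we choose a cube $\cB_z\subseteq V$ of side $s_z$ containing $z$.

The main cluster of $\cB_z$ lies in the main cluster of every cube of $V$ that contains $\cB_z$. To see this, enlarge the side one unit at a time. All the intermediate cubes are good, and a main cluster at side $s\ge3$ has diameter $s-1\ge(s+1)/2$.

For consecutive cells $z,z'$ of $\Gamma_{xy}$, some cube of $V$ of side $\min(\ell,s_z+s_{z'})$ contains both $\cB_z$ and $\cB_{z'}$. Its main cluster joins theirs and has weight at most $C(s_z+s_{z'})^{2d+1}$. Hence the main clusters of $\cB_x$ and $\cB_y$ lie in an open connected set of weight at most $C\sum_{z\in\Gamma_{xy}}s_z^{2d+1}$. This sum has mean at most $C\ell$.

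By Markov's inequality, there are constants $s_0,C_2$ such that the following increasing event has probability at least $1/2$: some open connected set of weight at most $C_2\ell$ comes within distance $s_0$ of both $x$ and $y$. Intersect it with the event that all cells within distance $s_0$ of $x$ or $y$ are open. By the Harris inequality, the intersection has probability at least $\frac12a^{2(2s_0+1)^d}$. It implies $\cR_{xy}$ when $C_1$ is large enough.
\end{proof}

We now prove three bounds:
\begin{align}
1/\gamma&\le C(\ell^2/v+1/\lambda+1/h)&&\text{always},\label{eq:u1}\\
1/\gamma&\le C(\ell^2/h+1/\lambda+R_\ell/v)&&\text{if }\rho(1-p)>\rho_c,\label{eq:u2}\\
1/\gamma&\le C(\ell^2/h+\ell^2/\lambda+R_\ell/v)&&\text{if }\rho>\rho_c.\label{eq:u3}
\end{align}
Throughout, $\sum_if_i\equiv0$.

\emph{Proof of \eqref{eq:u1}.} Let $\bar f=\E f\in\R^n$. One node has relaxation time at most $C(\ell^2/v+1/\lambda)$, and the Poincar\'e inequality tensorizes. Thus $\E|f-\bar f|^2\le C(\ell^2/v+1/\lambda)\cE(f)$.

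Call two nodes \emph{partners} if both are accessible and they are the only two nodes in one cell. Any given pair has this property with the same probability, which is at least $c/n$. Partners are linked and form a matching. Since $\sum_{i<j}(\bar f_i-\bar f_j)^2=n|\bar f|^2$,
\[
c|\bar f|^2\le\E\sum_{\text{partners}}(\bar f_i-\bar f_j)^2\le\frac6h\cE(f)+3\E|f-\bar f|^2 .
\]
These two estimates give \eqref{eq:u1}.

\emph{Proof of \eqref{eq:u2}.} Effective resistances in $V$ are at most $CR_\ell$. This is standard for the torus \cite[Ch.~10]{lp}, and it transfers to $V$ by reflecting a function onto the torus of side $2\ell$. So for either value $a$ of the flag,
\[
\big(g(z,a)-g(z',a)\big)^2\le C\ell^dR_\ell\,\cD(g)/v .
\]
Write $a=1$ for accessible and $a=0$ for inaccessible. The flag transitions give
\[
p\lambda\,\ell^{-d}\sum_z\big(g(z,0)-g(z,1)\big)^2\le\cD(g).
\]
In particular, some cell has $(g(z,0)-g(z,1))^2\le\cD(g)/(p\lambda)$. Hence we may take $\tc=C(\ell^dR_\ell/v+1/\lambda)$. Also, $g(z,0)^2\le2g(z,1)^2+2(g(z,0)-g(z,1))^2$ gives
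\[
\E g^2\le\frac2{1-p}\E[g^2\mathbf 1_\cA]+\frac2\lambda\cD(g),
\]
so we may take $\tout=2/\lambda$. Finally, $n\max\pi\le\rho+\varepsilon$. Theorem~\ref{thm:general} and Lemma~\ref{lem:route} now give \eqref{eq:u2}.

\emph{Proof of \eqref{eq:u3}.} Let $g=\E[f\mid Z_1,\dots,Z_n]$. The Poincar\'e inequality for the flags gives $\E|f-g|^2\le\cE(f)/\lambda$, and Jensen's inequality gives $\sum_i\cD_n(g_i)\le\cE(f)$. Apply \eqref{eq:skel} to $g$ in the model without flags, where $S=C\ell^2$, $\tout=0$ and $\tc=C\ell^dR_\ell/v$:
\[
\E|g|^2\le C\ell^2\,\E\sum_{\text{skeleton}}(g_i-g_j)^2+\frac{CR_\ell}{v}\cE(f).
\]
This skeleton depends only on the positions and has degrees at most $q+2d$. Given the positions, each of its edges is a link of the swarm with probability $(1-p)^2$. Therefore
\[
(1-p)^2\,\E\sum_{\text{skeleton}}(g_i-g_j)^2\le\frac6h\cE(f)+3(q+2d)\,\E|f-g|^2,
\]
and \eqref{eq:u3} follows.

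If $v\ge D/2$, use \eqref{eq:u1}. Otherwise use \eqref{eq:u2} in the first phase and \eqref{eq:u3} in the second. In all cases,
\begin{equation}\label{eq:upper}
1/\gamma\le C\tau_\ell\qquad\text{whenever }\ell\ge\ell_0\text{ and }|n/\ell^d-\rho|\le\varepsilon .
\end{equation}

\subsection{Lower bound}
We use $1/\gamma\ge\E|\Pi f|^2/\cE(f)$. First take $f=\varphi e_1$, so that $\E|\Pi f|^2\ge\frac12\E\varphi^2$.

If $\varphi=1$, then $\cE(f)\le Ch$, because the expected degree is bounded. If $\varphi$ is the indicator that node $1$ is inaccessible, then $\E\varphi^2=p$ and $\cE(f)=p\lambda$. Thus $1/\gamma\ge c/h$ and $1/\gamma\ge c/\lambda$.

Next, for each cell $z$, let $\psi_z\ge0$ be the function on $V$ that is proportional to
\[
\ln\max\big(1,\operatorname{dist}(z,\cdot)\big)\quad(d=2),\qquad\mathbf 1\{\operatorname{dist}(z,\cdot)>1\}\quad(d=3),
\]
and has norm one in $L^2$ of the uniform law. For $d=2$ the normalizing factor has order $\ln\ell$, and the increments of the logarithm at distance $r$ are $O(1/r)$. Summing squares, in both dimensions we obtain
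\[
\cD(\psi_z)\le\frac{Cv}{\ell^dR_\ell},\qquad 1-\langle\psi_z,\psi_{z'}\rangle_{L^2}=\tfrac12\|\psi_z-\psi_{z'}\|_{L^2}^2\le\frac{C}{\ell^dR_\ell}\quad\text{for adjacent }z,z'.
\]
Take $\varphi=\prod_{k\ge2}\psi_{Z_1}(Z_k)$. Then $\E\varphi^2=1$, and $\varphi$ vanishes whenever node $1$ has a link. The jumps of nodes $k\ge2$ contribute at most $n\max_z\cD(\psi_z)$ to $\cE(f)$. The jumps of node $1$ contribute at most
\[
Cv\max\big(1-\langle\psi_z,\psi_{z'}\rangle^{n-1}\big)\le Cvn\max\big(1-\langle\psi_z,\psi_{z'}\rangle\big),
\]
with maxima over adjacent cells. Hence $\cE(f)\le Cv/R_\ell$ and $1/\gamma\ge cR_\ell/v$.

The remaining term comes from the next lemma. Let $\chi\in\R^n$ list the first coordinates of $Z_1,\dots,Z_n$.

\begin{lemma}\label{lem:test}
There is $f:\cS^n\to\R^n$ with $\E|f-\chi|^2\le Cn$ and $\cE(f)\le CnD$.
\end{lemma}
\begin{proof}
We have $\cE(\chi)\le Cn(v+h)$. So $f=\chi$ works in the first phase, and in the second phase when $h\le\lambda$.

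In the rest of the second phase, call a cell open if it holds an accessible node. In the third phase, call it open if it holds any node. Let $\cC_i$ be the open cluster of $Z_i$, or $\{Z_i\}$ if that cell is closed. Let $f_i$ be the largest first coordinate in $\cC_i$. Linked nodes have equal values of $f$, and $|f_i-\chi_i|\le|\cC_i|$.

Let $N_i\geq1$ count the nodes within distance $2$ of $\cC_i$. We claim that $\E[|\cC_i|^2N_i]\le C$. Given $X_i$, this quantity increases when other nodes are added. Choose $\rho''>\rho$ so close to $\rho$ that the open cells remain subcritical at density $\rho''$. A Poisson variable of mean $\rho''\ell^d$ exceeds $n$ with probability at least $1/2$. So, at the cost of a factor $2$, we may replace the other nodes by a Poisson sample of that mean. By (P2), applied at $Z_i$ and its neighbors, the radius $r$ of $\cC_i$ then has an exponential tail. We have $|\cC_i|\le(2r+1)^d$, and the number of nodes in a fixed ball has a second moment polynomial in its radius. Summing over the values of $r$ with Cauchy--Schwarz proves the claim. In particular, $\E|f-\chi|^2\le Cn$.

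A transition $X\to X'$ of node $k$ changes $f_i$ by at most $|\cC_i(X)|+|\cC_i(X')|+1$. It changes $f_i$ only if node $k$ is within distance $2$ of $\cC_i$ both before and after the transition. Each node makes transitions at total rate at most $C(v+\lambda)$. By reversibility,
\[
\cD_n(f_i)\le C(v+\lambda)\,\E[|\cC_i|^2N_i]\le C(v+\lambda).
\]
In the third phase $f$ does not depend on the flags, so $\lambda$ drops out of this bound.
\end{proof}

Since $\E|\Pi\chi|^2\ge cn\ell^2$, the function of Lemma~\ref{lem:test} has $\E|\Pi f|^2\ge cn\ell^2$ for large $\ell$. Thus $1/\gamma\ge c\ell^2/D$. The four lower bounds together give $1/\gamma\ge c\tau_\ell$. \qed

\section{Proof of Proposition~\ref{prop:int}}\label{app:int}
Fix an integer $r$ with $\ell_0\le r\le\ell$. Cover $V$ by at most $(2\ell/r)^d$ cubes of side $r$ contained in $V$, with each cell in at most $2^d$ of them. For one such cube $\cB$, let $I_\cB$ be the set of nodes in it and $m=|I_\cB|$. Write $M=M_t$ as in Appendix~\ref{app:gap}. We bound the expectation of $\sum_{i\in I_\cB}\sum_kM_{ik}^2$ in two cases.

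Suppose first that $|m-\rho r^d|>\varepsilon r^d$. Each row of $M$ has norm at most one, so the sum is at most $m\le C(m-\rho r^d)^2/r^d$. The variable $m$ is binomial with mean within $1$ of $\rho r^d$. This case therefore contributes at most $C$.

Otherwise, condition on $I_\cB$ and on the states of all nodes outside $\cB$. The nodes of $I_\cB$ then have the stationary law of a swarm on the field $\cB$, and \eqref{eq:upper} applies to that swarm. Split the restriction of each column $Me_k$ to $I_\cB$ into its mean and its centered part. The means contribute $|M\mathbf 1_{I_\cB}|^2/m\le1$ in total. The centered part has mean square at most $C\tau_r$ times the form \eqref{eq:form} of the swarm on $\cB$.

After averaging over the conditioning, that form consists of terms of $\cE(Me_k)$. It involves only the entries $i\in I_\cB$, the transitions within $\cB$ and the links within $\cB$. So each term of $\cE(Me_k)$ is used by at most $2^d$ cubes. Summing over the cubes gives
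\[
\E\|M_t\|_F^2\le C\tau_r\sum_k\cE(M_te_k)+C(\ell/r)^d .
\]
By \eqref{eq:diss}, \eqref{eq:double} and \eqref{eq:upper}, it follows that
\[
\Psi\le-C\tau_r\Psi'+C_0r^{-d}\quad(\ell_0\le r\le\ell),\qquad\Psi\le-C\tau_\ell\Psi' .
\]
For $0<u\le1$, put $r(u)=\min\{\ell,\max(\ell_0,\lceil(2C_0/u)^{1/d}\rceil)\}$. Then $\Psi\le-C\tau_{r(\Psi)}\Psi'$ at all times. The function $\Psi$ decreases from $1$ to $0$, so the substitution $u=\Psi(t)$ gives, for $\alpha\in\{\frac12,1\}$,
\[
\int_0^\infty\Psi^\alpha\,dt\le C\int_0^1u^{\alpha-1}\tau_{r(u)}\,du
\le C\int_0^1u^{\alpha-1}\Big(\frac{\min(\ell^2,u^{-2/d})}{D}+H\ln\frac eu\Big)du .
\]
The term containing $H$ integrates to at most $CH$. Split the other integral at $u=\ell^{-d}$. For $d\in\{2,3\}$ it is at most $C\ell^{2-d/2}/D$ when $\alpha=\frac12$, and at most $CR_\ell/D$ when $\alpha=1$. \qed

\section{Proof of Theorem~\ref{thm:gl}}\label{app:gl}
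\subsection{Upper bound}
Inner products in this part correspond to the norm $\|\cdot\|$. Let $b_i=\nabla F_i(w^*)$, so that $\Pi b=b$ and $\|b\|=\zeta$. Define
\[
y^t=-\eta\sum_{k=1}^t\Pi\Phi_{t-k,t}\big(b+\xi^{t-k}\big),\qquad\text{so that}\qquad y^{t+1}=\Phi_{t,t+1}\big(y^t-\eta b-\eta\Pi\xi^t\big).
\]
By Assumption~\ref{as:noise}, the noise terms are orthogonal in $L^2$ to each other and to the terms containing $b$. Minkowski's inequality, \eqref{eq:exch}, the monotonicity of $\Psi$ and Proposition~\ref{prop:int} give
\begin{equation}\label{eq:y}
\E\|y^t\|^2\le\eta^2\zeta^2\Big(\sum_{k\ge1}\sqrt{\Psi(k)}\Big)^2+\eta^2\sigma^2\sum_{k\ge1}\Psi(k)\le C\eta^2\Lambda .
\end{equation}
Put $x_i^t=w_i^t-w^*-y_i^t$ and $\Delta_i^t=\nabla F_i(w_i^t)-b_i$. Then
\[
x^{t+1}=\Phi_{t,t+1}\big(x^t-\eta\Delta^t-\eta J\xi^t\big).
\]
Drop the index $t$. Strong convexity and co-coercivity give $2\langle x+y,\Delta\rangle\ge\mu\|x+y\|^2+\|\Delta\|^2/L$. Also $2\langle y,\Delta\rangle\le2L\|y\|^2+\|\Delta\|^2/(2L)$ and $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$. Since $\eta\le1/(2L)$,
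\[
\|x-\eta\Delta\|^2=\|x\|^2-2\eta\langle x+y,\Delta\rangle+2\eta\langle y,\Delta\rangle+\eta^2\|\Delta\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|x\|^2+3\eta L\|y\|^2 .
\]
The matrix $\Phi_{t,t+1}$ is a contraction. The vector $J\xi^t$ is conditionally centered, with $\E\|J\xi^t\|^2\le\sigma^2/n$. Hence
\[
\E\|x^{t+1}\|^2\le\Big(1-\frac{\eta\mu}2\Big)\E\|x^t\|^2+3\eta L\,\E\|y^t\|^2+\frac{\eta^2\sigma^2}n .
\]
Iterating this inequality, and using \eqref{eq:y} and $\|x^T+y^T\|^2\le2\|x^T\|^2+2\|y^T\|^2$, proves (a).

\subsection{Lower bound}
\begin{lemma}\label{lem:low}
There is a constant $c_1>0$ with the following property. Put $k_0=\lfloor\max(1/h,1/\lambda,c_1/v)\rfloor$ and $k_1=\lfloor c_1\ell^2/D\rfloor$. Let $A=\sum_{k=1}^Ka_k\Phi_{t-k,t}$, where the $a_k\ge0$ are deterministic and sum to one. Then
\[
\E\|\Pi A\|_F^2\ge cn\quad\text{if }K\le k_0,\qquad\E\|\Pi A\|_F^2\ge\frac{cn}{(1+DK)^{d/2}}\quad\text{if }K\le k_1 .
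\]
\end{lemma}
\begin{proof}
Let $K\le k_0$. We first show that, with probability at least $c$, a given node takes part in no exchange during $(t-K,t]$.
\begin{itemize}
\item If $K\le1/h$, Jensen's inequality bounds this probability below by $e^{-ChK}$.
\item If $K\le1/\lambda$, the node is inaccessible throughout with probability at least $p/e$.
\item If $K\le c_1/v$, the node starts with no other node within distance $1$ with probability bounded below. The expected number of jumps that bring it and another node within distance $1$ is at most $CvK\le Cc_1$. This is less than half of that probability when $c_1$ is small.
\end{itemize}
So $\E\operatorname{tr}(\Pi A)\ge cn-1$, and Cauchy--Schwarz gives the first bound.

For the second bound, take $f$ from Lemma~\ref{lem:test} and let $t-K\le s\le t$. By double stochasticity and \eqref{eq:one},
\[
\E\sum_{i,j}\Phi_{s,t}(i,j)\big(f_i(X(t))-f_j(X(s))\big)^2=2\,\E\big\langle f,(I-e^{-(t-s)\mathcal H})f\big\rangle\le2K\cE(f)\le CnDK .
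\]
The same spectral inequality for a single node gives $\E|\chi(t)-\chi(s)|^2\le CnvK$. Combine these estimates with $\E|f-\chi|^2\le Cn$, and repeat for each coordinate direction. This yields
\[
\E\sum_{i,j}A(i,j)\operatorname{dist}\big(Z_i(t),Z_j(t)\big)^2\le C_3n(1+DK),\qquad C_3\ge1 .
\]
Let $r^2=2C_3(1+DK)$, and let $P$ be the set of pairs $(i,j)$ at distance at most $r$ at time $t$. Then $\E\sum_PA(i,j)\ge n/2$ and $\E|P|\le Cnr^d$. For $c_1$ small and $\ell$ large, $K\le k_1$ implies $\E|P|\le n^2/4$. Since $\Pi A=A-J$,
\[
\frac n4\le\E\sum_{P}(\Pi A)(i,j)\le\big(\E|P|\big)^{1/2}\big(\E\|\Pi A\|_F^2\big)^{1/2},
\]
which proves the second bound.
\end{proof}

We now prove (b). Here $w^*=0$. The effect of $w^0$ decays geometrically, so take $w^0=0$. With $\beta=1-\eta\mu\geq\frac12$,
\[
w^t=u^t-\eta\sum_{k=1}^t\beta^{k-1}\Phi_{t-k,t}\,\xi^{t-k},\qquad u^t=-\eta\sum_{k=1}^t\beta^{k-1}\Phi_{t-k,t}\,b .
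\]
By stationarity and the geometric weights, $u_\infty^2=\lim_t\E\|u^t\|^2$ exists. Orthogonality gives
\begin{equation}\label{eq:limit}
\lim_t\E\|w^t\|^2=u_\infty^2+\frac{\eta^2\sigma^2}{n(1-\beta^2)}+\eta^2\sigma^2\,\frac{n-1}{n}\sum_{k\ge1}\beta^{2(k-1)}\Psi(k).
\end{equation}
The middle term is at least $\eta\sigma^2/(2\mu n)$.

Since $\lambda\le1$, we have $k_0\ge1$ and $k_0\asymp H$. By Theorem~\ref{thm:phase}, $k_0$ and $k_1$ are at most $C\tau\le C/(\eta\mu)$. So $\beta^k\ge c$ for all $k\le\max(k_0,k_1)$. For every $K\le t$,
\[
u^t-\beta^K\Phi_{t-K,t}u^{t-K}=-\eta\sum_{k=1}^K\beta^{k-1}\Phi_{t-k,t}\,b .
\]
As $t\to\infty$, the left side has mean square at most $4u_\infty^2+o(1)$. Taking $K=k_0$ and using \eqref{eq:exch} and Lemma~\ref{lem:low}, we get $u_\infty^2\ge c\eta^2\zeta^2H^2$. The lemma also gives $\Psi(k)\ge c$ for $k\le k_0$. So the sum in \eqref{eq:limit} is at least $cH$.

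If $D>\ell$, then $\ell^{2-d/2}/D$ and $R_\ell/D$ are at most $1\le H$, and the proof is complete. Suppose that $D\le\ell$. Then $k_1\asymp\ell^2/D$, and the choice $K=k_1$ gives
\[
u_\infty^2\ge c\,\eta^2\zeta^2\frac{k_1^2}{(1+Dk_1)^{d/2}}\ge c\,\eta^2\zeta^2\frac{\ell^{4-d}}{D^2}.
\]
For $d=3$, the remaining term satisfies $R_\ell/D\le1/v\le H$. For $d=2$, Lemma~\ref{lem:low} bounds the sum in \eqref{eq:limit} below by
\[
c\sum_{k=1}^{k_1}\frac1{1+Dk}\ge\frac cD\ln\frac{c_1\ell^2}{1+D}\ge\frac{c\ln\ell}{D}.
\]
Together these estimates bound \eqref{eq:limit} below by $\eta\sigma^2/(2\mu n)+c\eta^2\Lambda$. \qed

\end{document}
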